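# Small Divisors and Inference for the Effect of Treatment on the Treated With a Discrete Instrument and an Unknown Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instrumental variable $Z$ can identify the effect of treatment on the treated (ETT) when the probability of remaining untreated is a known function $F$ of an index $h(Y_0)+q_Z$, where $Y_0$ is the untreated potential outcome. We ask how well the ETT can be estimated when $F$, $h$ and $q$ are all unknown and $Z$ takes $K$ values. The answer depends on the arithmetic of the instrument effects. Scale them so that $0=q_1<\dots<q_K=1$. We consider a bounded continuous outcome, under smoothness and overlap conditions, and a true link in an open class that contains the probit and complementary log-log links. We prove that (i) the ETT is identified if and only if $K\ge4$ and some $q_z$ is irrational, and (ii) it has a regular root-$n$ estimator if and only if
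$$\sum_{k\ge1}\frac1{k^2\sum_z\sin^2(\pi kq_z)}<\infty .$$
When the series converges, we construct an asymptotically normal estimator that does not use the link. For $K\ge4$ it converges for almost every $q$. It always diverges for two binary instruments with additive effects.

*Keywords:* Effect of treatment on the treated; Extended propensity score; Instrumental variable; Semiparametric information; Small divisors.

## 1. Introduction

People often choose a treatment for reasons related to how they would fare without it. A comparison of treated and untreated individuals then fails to estimate the effect of treatment on the treated (ETT). An instrumental variable (IV) helps, but point identification requires a further assumption. Robins (1994) placed that assumption on the treatment effect.

Liu et al. (2020) placed it instead on the extended propensity score, the probability of treatment given the IV $Z$ and the untreated potential outcome $Y_0$. Their main examples are separable mechanisms, in which $Y_0$ and $Z$ act additively on the scale of a link function. They proved identification for the logistic link with a binary or continuous IV, and for the probit link with a continuous IV. Sun et al. (2018) developed the corresponding theory for missing data. Park and Tchetgen Tchetgen (2026) studied efficient estimation in the logistic model with nonparametric index functions.

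In all of this work the analyst supplies the link. Here that choice is an identifying assumption, because one argument of the link is never observed among the treated. Methods for binary regression with an unknown link (Klein and Spady, 1993) do not apply, for the same reason.

In this paper we leave the link unknown and allow the IV only finitely many values. For a class of true links that includes the probit, we give necessary and sufficient conditions for identification and for regular root-$n$ estimation. Both conditions involve only the instrument effects. The proofs have two parts. A rigidity lemma shows that four instrument levels reveal the ratio of the density of $Y_0$ at certain pairs of points. Recovering a mean from these ratios then requires solving a difference equation on the circle, whose Fourier solution has small divisors.

Several ideas come from elsewhere.

- For a continuum of instrument values, observational equivalence of two separable models is the functional equation of Lundberg (1977). With finitely many values, one cannot vary the instrument continuously as that equation requires.
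- D'Haultfœuille and Février (2015) and Torgovitsky (2015) identified triangular models by iterating maps induced by a discrete IV. The last step of our identification proof is of this kind.
- Johnstone and Raimondo (2004) showed that Diophantine approximation governs rates in boxcar deconvolution. There the operator is known and linear. Here the shifts, and the scale on which they act, must be estimated.
- Our use of the Schwarzian derivative follows the spirit of four-vertex theorems (Ovsienko and Tabachnikov, 2005).

Zero information is familiar in selection models identified at infinity (Chamberlain, 1986; Khan and Tamer, 2010). The mechanism here is different, since all treatment probabilities are bounded away from 0 and 1.

Section 2 gives the model. Section 3 treats identification, Section 4 treats estimation, and Section 5 discusses limitations. All proofs are in the appendices.

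## 2. Preliminary Results

We observe $n$ independent copies of $O=(A,Y,Z)$. The treatment $A$ is binary, $Y=AY_1+(1-A)Y_0$, and $Z\in\{1,\dots,K\}$, with $K\ge2$ and $p_z=\Pr(Z=z)>0$. We omit covariates. The ETT is $E(Y\mid A=1)-\psi$, where $\psi=E(Y_0\mid A=1)$. The first term is an observed mean, so we study $\psi$. With $\mu=E(Y_0)$,
$$\mu=E\{(1-A)Y\}+\psi\Pr(A=1).\tag{2.1}$$

The model $\mathcal M$ consists of the parameters $\theta=(f,h,q,F)$ satisfying the following assumptions.

**(M.1) Valid IV.** $Y_0$ is independent of $Z$ and has a positive continuous density $f$ on $[0,1]$.

**(M.2) Separability.** $\Pr(A=0\mid Y_0=y,Z=z)=F\{h(y)+q_z\}$. Here $h$ is continuous, the $q_z$ are distinct, and $F$ is continuous and strictly increasing with values in $(0,1)$.

**(M.3) Overlap.** $\max h-\min h>\max q-\min q$.

Assumption (M.3) says that the ranges of the extended propensity score in the $K$ arms have a common interior point. The law of $Y$ among the treated is unrestricted. The observed law therefore depends on $\theta$ only through
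$$g_z(y)=f(y)F\{h(y)+q_z\},\qquad z=1,\dots,K,$$
and it determines these functions.

The $q_z$ are ordered as the $g_z$ are, and $F$ absorbs affine changes of the index. We may thus normalize
$$0=q_1<\dots<q_K=1,\qquad h([0,1])=[0,b],\quad b>1,$$
and regard $F$ as a function on $I=[0,b+1]$. A quantity is *identified* at $\theta$ if it takes the same value at every $\tilde\theta\in\mathcal M$ with the same $g_1,\dots,g_K$.

The next condition concerns the true parameter only.

**Condition 1.** The functions $f,h,F$ are of class $C^{14}$, $h'>0$, $F'>0$, and $b>2$.

A decreasing $h$ is handled by replacing $Y$ with $1-Y$. The large number of derivatives is used only for estimation, and we have not tried to minimize it.

Write $e_k(t)=\exp(2\pi\mathrm ikt)$ and $\Delta_zu(t)=u(t+q_z)-u(t)$. Define
$$\lambda_k=\sum_z|e_k(q_z)-1|^2=4\sum_z\sin^2(\pi kq_z),\qquad S(q)=\sum_{k\ge1}\frac1{k^2\lambda_k},$$
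with $1/0=\infty$. Define $m$ by $m\{h(y)\}=(y-\mu)f(y)/h'(y)$, with $m=0$ outside $[0,b]$. Put $c_k=\int m\,e_{-k}$, so that $c_0=0$. The letters $c$ and $C$ without subscripts denote positive constants, which may depend on $\theta$.

The first lemma shows that the data barely change when a periodic factor is moved from the link to the outcome density, provided its frequencies have small $\lambda_k$.

**Lemma 1.** Assume Condition 1.

(a) We have $|c_k|\le C/|k|$. For every large $k$ there is $k'\in\{k,2k\}$ with $|c_{k'}|\ge c/k$ and $\lambda_{k'}\le4\lambda_k$.

(b) Let $\omega=\sum_k\omega_ke_k$ be a real trigonometric polynomial with $E\,\omega\{h(Y_0)\}=0$ and $\|\omega\|_{C^1}\le c$. Then
$$\theta_\omega=\bigl(f\cdot(1+\omega\circ h),\ h,\ q,\ F/(1+\omega)\bigr)\in\mathcal M.$$
Hold the law of $Z$, and that of $Y$ given $(A=1,Z)$, fixed. The chi-squared divergence $\chi^2$ of the new observed law from the old one satisfies
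$$\chi^2\le C\sum_k\lambda_k|\omega_k|^2,\qquad|\psi(\theta_\omega)-\psi|\ge\Bigl|\sum_k\bar c_k\omega_k\Bigr|-\chi .$$

The constant term $\omega_0$ appears in neither sum, and we always choose it to center $\omega$.

## 3. Nonparametric Identification

Let $L=\log F$, $v=L'$ and $\gamma=-L''$. Our second condition also concerns the true parameter only.

**Condition 2.** On $I$ we have $\gamma>0$, and the derivative of $\kappa=-(\log\gamma)''/\gamma$ has no zero.

This condition is unaffected by affine changes of the index, and it survives small $C^5$ perturbations of $F$.

**Proposition 1.** Under Conditions 1 and 2, the following are equivalent:

1. $\theta$ is identified;
2. $\psi$ is identified;
3. $K\ge4$ and at least one $q_z$ is irrational.

The identification is global. Competing links need not be smooth or log-concave, and competing functions $h$ need not be monotone.

To see how the link is eliminated, take outcome values $y_1,\dots,y_K$ with $h(y_i)=x+q_i$. Then
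$$g_j(y_i)/g_i(y_j)=f(y_i)/f(y_j).$$
Thus the observable table $\{g_j(y_i)\}$ is quasi-symmetric in the sense of Caussinus (1965), and it reveals ratios of $f$. The difficulty is that $h$ and $q$ are unknown, so the right $y_i$ must be recognized from the data. Part (a) of the next lemma says that quasi-symmetry itself recognizes them. Part (b) is the linear version needed for estimation.

**Lemma 2.** Assume Conditions 1 and 2.

(a) Let $(t_i)$ and $(q_i)$, $1\le i\le4$, be any strictly monotone sequences with all $t_i+q_j\in I$. Suppose that, for some numbers $a_i$,
$$L(t_i+q_j)-L(t_j+q_i)=a_i-a_j\quad\text{for all }i,j.\tag{3.1}$$
Then $t_i-q_i$ does not depend on $i$.

(b) Let $K\ge4$ and $x\in[0,b-1]$. The linear system
$$a_i-a_j+v(x+q_i+q_j)(d_i-d_j)=D_{ij},\qquad i<j,\tag{3.2}$$
in the unknowns $(a_i,d_i)_{i=2}^K$, with $a_1=d_1=0$, has full column rank.

**Example 1.** The probit link $F=\Phi$ satisfies Condition 2 on every compact interval.

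**Example 2.** So does the complementary log-log link $F(u)=1-\exp(-e^u)$.

**Example 3.** The logistic link has $\kappa\equiv2$. If it is the true link and Condition 1 holds, then $\psi$ is not identified in $\mathcal M$ for any $K$ or $q$. Hence Condition 2 cannot simply be dropped.

## 4. Estimation

Let $\Theta_R\subset\mathcal M$ consist of the parameters satisfying Condition 1 for which the $C^{14}$ norms of $f,h,F$ are at most $R$ and
$$f,\quad h',\quad F,\quad F',\quad1-F,\quad q_{z+1}-q_z,\quad b-2$$
are all at least $1/R$. Fix $R$ so that the true parameter meets these bounds strictly. Condition 2 is not imposed on $\Theta_R$.

As usual, $\hat\psi$ is *regular* at $\theta$ if $n^{1/2}(\hat\psi-\psi)$ has one limit law under all $n^{-1/2}$ perturbations along submodels that are differentiable in quadratic mean. We consider submodels within $\Theta_R$.

### 4.1 Minimum distance estimator

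Let $\mathbb P_n$ be the empirical mean, and $\mathbb P_{n,z}$ the empirical mean over the $n_z$ observations with $Z=z$. Put
$$\mathrm{KS}_z(\tilde\theta)=\sup_y\Bigl|\mathbb P_{n,z}1(A=0,Y\le y)-\int_0^y\tilde g_z\Bigr|.$$
Let $\hat\theta$ minimize $\max_z\mathrm{KS}_z$ over $\Theta_R$ to within $n^{-1/2}$. It can be chosen measurably from a countable dense subset. This is our preliminary estimator.

### 4.2 One-step estimator

Suppose that $\log f$ changes by $a\circ h$ and $\log g_z$ changes by $s_z\circ h$. To first order, $\mu$ changes by $\int ma$, and (3.2) holds with
$$a_i=\Delta_ia(x),\qquad D_{ij}=s_j(x+q_i)-s_i(x+q_j).$$
We therefore express $\int ma$ through the differences $\Delta_la$, and those differences through the $s_z$.

For $N\le\infty$, define the real periodic functions
$$\xi_l=\sum_{0<|k|\le N}c_k\,\frac{e_k(q_l)-1}{\lambda_k}\,e_k .$$
The $\lambda_k$ are the small divisors. By Parseval's identity and Lemma 1(a),
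$$\sum_l\int_0^1\xi_l^2=\sum_{0<|k|\le N}\frac{|c_k|^2}{\lambda_k}\le CS(q).\tag{4.1}$$
On $[0,b-1]$ put
$$w_l=\xi_l1_{[0,1]}\quad(1<l<K),\qquad w_K(x)=\sum_{j\ge1}m(x+j)-\sum_{1<l<K}\xi_l(x-q_l)1_{[0,q_l]}(x).$$

Write the least squares solution of (3.2) as $a_l=\sum_{i<j}B_{l,ij}(x)D_{ij}$, and set $B_{l,ji}=-B_{l,ij}$ and $B_{l,ii}=0$. Extend the products $w_lB_{l,ij}$ by zero outside $[0,b-1]$. Define
$$\zeta_z(t)=\sum_{l=2}^K\sum_{i=1}^K(w_lB_{l,iz})(t-q_i),\qquad\phi_{z,N}(y)=\frac{\zeta_z\{h(y)\}h'(y)}{g_z(y)}.$$

We use sample splitting (Schick, 1986). Compute $\hat\theta$ from one half of the data. Let $\hat\phi_z$ be $\phi_{z,N}$ evaluated at $\hat\theta$, with $N=\lceil n^{1/8}\rceil$, and set it to zero if it is undefined. On the other half compute
$$\mu(\hat\theta)+\sum_z\Bigl[\mathbb P_{n,z}\{(1-A)\hat\phi_z(Y)\}-\int\hat\phi_z\hat g_z\Bigr].\tag{4.2}$$
Exchange the halves and average the two results to obtain $\hat\mu$. Finally, let
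$$\hat\psi=\frac{\hat\mu-\mathbb P_n\{(1-A)Y\}}{\mathbb P_nA}.$$

**Proposition 2.** Assume Conditions 1 and 2 and $S(q)<\infty$. Then $\hat\psi$ is regular and $\hat\psi-\psi=\mathbb P_n\varphi+o_p(n^{-1/2})$, where
$$\varphi(O)=\frac1{\Pr(A=1)}\left[\frac{(1-A)\phi_{Z,\infty}(Y)-\int\phi_{Z,\infty}g_Z}{p_Z}+\mu-(1-A)Y-A\psi\right]$$
has mean zero and finite variance. In particular, $n^{1/2}(\hat\psi-\psi)$ is asymptotically normal.

### 4.3 Finiteness of the efficiency bound

The convergence assumption in Proposition 2 is necessary.

**Proposition 3.** Assume Condition 1 and $S(q)=\infty$. For all $M,\epsilon>0$ there is a smooth submodel $\theta_t$ through $\theta$, with $h$ and $q$ held fixed, that has the following property. At $t=n^{-1/2}$ and for all large $n$, the laws of the sample under $\theta_t$ and $\theta$ are within $\epsilon$ in total variation, while
$$n^{1/2}|\psi(\theta_t)-\psi|\ge M.$$
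Consequently no estimator of $\psi$ is regular at $\theta$.

**Corollary 1.** Under Conditions 1 and 2, $\psi$ has a regular root-$n$ estimator if and only if $S(q)<\infty$. Moreover:

(a) If $K\ge4$, then $S(q)<\infty$ for Lebesgue almost every $(q_2,\dots,q_{K-1})$.

(b) If the $q_z$ span a space of dimension at most two over $\mathbb Q$, then $S(q)=\infty$.

(c) Let $K\ge4$, and let $\rho_n\downarrow0$ arbitrarily slowly. For $q$ in a dense $G_\delta$ set, $\psi$ is identified, but there are $\theta_n\to\theta$ in $C^{14}$, with the same $h$ and $q$, such that every estimator $\check\psi$ satisfies
$$\limsup_n\max_{\theta'\in\{\theta,\theta_n\}}\Pr\nolimits_{\theta'}\{|\check\psi-\psi(\theta')|>\rho_n\}\ge\tfrac12 .$$

**Example 4.** Suppose that two binary encouragements are randomized in a factorial design, the true link is probit, and Condition 1 holds. If their effects on the index are additive and unequal, then $q=(0,\alpha,1-\alpha,1)$. The ETT is identified exactly when $\alpha$ is irrational, and it never has a regular root-$n$ estimator. If the encouragements interact, it has one for almost every choice of main effects and interaction.

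## 5. Discussion

The probit and logistic links are often treated as interchangeable. In the separable IV model they behave differently. With probit data and almost any four instrument effects, the ETT can be estimated at the parametric rate without knowing the link. With logistic data, no number of instrument levels replaces that knowledge.

Rational vectors $q$ are dense, so the normal approximation in Proposition 2 is not uniform over a fixed neighborhood of $\theta$. Uniformly valid inference is still possible. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with the constant of Massart (1990), the set
$$\bigl\{\mu(\tilde\theta):\tilde\theta\in\Theta_R,\ 2n_z\mathrm{KS}_z(\tilde\theta)^2\le\log(2K/\alpha)\text{ for all }z\bigr\}$$
covers $\mu$ with probability at least $1-\alpha$ throughout $\Theta_R$. Under the assumptions of Proposition 2, its diameter is $O_p(n^{-7/15})$, by (A.3) and (A.8) below.

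The results have several limitations. We do not show that $\hat\psi$ is efficient, and we have not studied its computation or finite-sample behavior. Assumption (M.3) restricts the competing models, and the case $1<b\le2$ is not covered. The factor $k^{-2}$ in $S(q)$ arises because the outcome density is positive at the ends of its support, so other boundary behavior may lead to a different series.

---

The propositions and the corollary are proved in Appendix A, the examples in Appendix B, and the lemmas in Appendix C.

## Appendix A. Proofs of propositions

### Proof of Proposition 1

Statement 1 implies statement 2 by (2.1).

*Statement 3 implies statement 1.* Let $\tilde\theta\in\mathcal M$ give the same $g_z$. Since $L$ is strictly concave, $\log(g_K/g_1)=L(h+1)-L(h)$ is injective in $y$. It is also a function of $\tilde h$, so $\tilde h$ is injective. Hence $\Psi=h\circ\tilde h^{-1}$ is a homeomorphism of $[0,\tilde b]$ onto $[0,b]$. With $a=\log(\tilde f/f)\circ h^{-1}$, we have
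$$L\{\Psi(x)+q_z\}=a\{\Psi(x)\}+\tilde L(x+\tilde q_z).$$

For $x\in[0,\tilde b-1]$, the numbers $t_i=\Psi(x+\tilde q_i)$ are strictly monotone and satisfy (3.1) with $a_i=a(t_i)$. Lemma 2(a), applied to every four indices, gives $t_i=t_1+q_i$. Then (3.1) gives $a(t_i)=a(t_1)$. In particular $\Psi$ is increasing, and $t_1$ ranges over $[0,b-1]$ as $x$ varies. Writing $u(t)=\Psi^{-1}(t)-t$, we obtain
$$\Delta_za=0,\qquad\Delta_zu=\tilde q_z-q_z\qquad\text{on }[0,b-1].\tag{A.1}$$

The case $z=K$ shows that $a$ and $u$ extend to continuous functions of period 1. Since $b>2$, (A.1) then holds on all of $\mathbb R$. Integration over a period gives $\tilde q=q$. Thus $a$ and $u$ also have an irrational period, so they are constant. Now $u(0)=0$, and both densities integrate to one, so $a=u=0$. It follows that $\tilde\theta=\theta$.

*If all $q_z$ are rational, $\psi$ is not identified.* Choose a large $k$ with $\lambda_k=0$, and take $k'$ from Lemma 1(a). Apply Lemma 1(b) to a small centered multiple of $\operatorname{Re}(c_{k'}e_{k'})$. The observed law is unchanged and $\psi$ changes. This argument uses only Condition 1, and it covers $K=2$.

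*If $K=3$, $\psi$ is not identified.* Let $q=(0,\alpha,1)$. By the previous case, it suffices to find an observationally equivalent parameter that satisfies Condition 1 and has $\tilde q=(0,\tilde\alpha,1)$ with $\tilde\alpha$ rational.

Extend $L$ to a $C^{14}$ function on $\mathbb R$ with $L''<0$. For $r>0$, the function $\Lambda_r(t)=L(t+r)-L(t)$ has negative derivative. Put $\Xi=\Lambda_1\circ\Lambda_\alpha^{-1}$ and consider the recurrence
$$\tilde L(x+1)=\tilde L(x)+\Xi\{\tilde L(x+\tilde\alpha)-\tilde L(x)\}.\tag{A.2}$$
When $\tilde\alpha=\alpha$, it is solved by $L$.

Let $\varrho$ be smooth, compactly supported in $(0,1)$, and equal to 1 near $\alpha$. For $\tilde\alpha$ close to $\alpha$, put $\tilde L(x)=L\{x+(\alpha-\tilde\alpha)\varrho(x)\}$ on a neighborhood of $[0,1]$. Then (A.2) holds for $x$ near 0. The recurrence therefore extends $\tilde L$ to a $C^{14}$ function on $[0,b+2]$, in a bounded number of steps of length $1-\tilde\alpha$. By induction over these steps, the argument of $\Xi$ stays in its open domain for $\tilde\alpha$ close to $\alpha$, and $\tilde L\to L$ in $C^1$ as $\tilde\alpha\to\alpha$.

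On $[0,b+1]$ define
$$\Psi(x)=\Lambda_\alpha^{-1}\{\tilde L(x+\tilde\alpha)-\tilde L(x)\}.$$
Then $\Psi(0)=0$ and $\Psi$ tends to the identity in $C^1$, so $H=\Psi^{-1}$ is defined on $[0,b]$. By construction, $a(t)=L(t+q_z)-\tilde L\{H(t)+\tilde q_z\}$ does not depend on $z$. Put
$$C_0=\int fe^{a\circ h},\qquad\tilde f=fe^{a\circ h}/C_0,\qquad\tilde h=H\circ h,\qquad\tilde F=C_0e^{\tilde L}.$$
These give the same $g_z$. Since $C_0\to1$, they belong to $\mathcal M$ and satisfy Condition 1 for every rational $\tilde\alpha$ close enough to $\alpha$. ∎

### Proof of Proposition 2

Corollary 1(b) is proved below without using this proposition. It shows that $S(q)<\infty$ forces $K\ge4$ and some irrational $q_z$. Hence $\theta$ is identified.

Put $\delta=n^{-2/5}$ and $N=\lceil n^{1/8}\rceil$. Steps 1–4 are deterministic. For any fixed $C_0$, their bounds hold for large $n$, uniformly over $\tilde\theta\in\Theta_R$ with
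$$\max_z\sup_y\Bigl|\int_0^y(\tilde g_z-g_z)\Bigr|\le C_0n^{-1/2}.$$
To compare functions on slightly different intervals, extend $L$ and $\tilde L$ by their Taylor polynomials. On $[0,b]$ write
$$a=\log(\tilde f/f)\circ h^{-1},\qquad H=\tilde h\circ h^{-1},\qquad s_z=\log(\tilde g_z/g_z)\circ h^{-1}.$$

We use the Landau–Kolmogorov inequality in the following form. If $u$ is bounded in $C^{14}$ on a fixed interval and has a primitive bounded by $\epsilon\le1$, then $\|u\|_\infty\le C\epsilon^{14/15}$ and $\|u'\|_\infty\le C\epsilon^{13/15}$. With $\epsilon_n=n^{-7/15}$, it gives
$$\|\tilde g_z-g_z\|_\infty+\|s_z\|_\infty=O(\epsilon_n),\qquad\|s_z'\|_\infty=O(n^{-13/30}).\tag{A.3}$$

*Step 1: the differences.* By the Arzelà–Ascoli theorem, any sequence of such parameters with $n\to\infty$ has a subsequence converging in $C^2$ to a member of $\mathcal M$ with the true $g_z$. By Proposition 1 that limit is $\theta$. So $\tilde\theta\to\theta$ in $C^2$, uniformly over the set considered.

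We have
$$s_z(t)=a(t)+\tilde L\{H(t)+\tilde q_z\}-L(t+q_z).\tag{A.4}$$
For $x\in[0,b-1]$, put $d_i=\Delta_iH(x)-\tilde q_i$. Then, exactly,
$$D_{ij}:=s_j(x+q_i)-s_i(x+q_j)=\Delta_ia(x)-\Delta_ja(x)+\tilde V_{ij}(d_i-d_j),$$
where $\tilde V_{ij}$ is the average of $\tilde L'$ between $H(x+q_i)+\tilde q_j$ and $H(x+q_j)+\tilde q_i$.

Let $\eta=\sup_{x,i,j}|\tilde V_{ij}-v(x+q_i+q_j)|$, so that $\eta=o(1)$. By Lemma 2(b) and compactness, the least singular value of the system (3.2) is bounded below in $x$. Hence, uniformly in $x$,
$$|\Delta_la|+|d_l|=O(\epsilon_n),\qquad\Delta_la=\sum_{i<j}B_{l,ij}D_{ij}+O(\eta\epsilon_n).\tag{A.5}$$

*Step 2: a rate for the parameters.* Let $u$ be either $a$ or $H-\mathrm{id}$. By (A.5), $\Delta_lu=\beta_l+O(\epsilon_n)$ on $[0,b-1]$, where $\beta_l=0$ in the first case and $\beta_l=\tilde q_l-q_l$ in the second.

Let $u^\circ$ be the periodic extension of $u|_{[0,1)}$, with Fourier coefficients $u_k$. Since $\beta_K=0$, we have $u-u^\circ=O(\epsilon_n)$ on $[0,b]$. So $\Delta_lu^\circ=\beta_l+O(\epsilon_n)$ everywhere, and integration gives $\beta_l=O(\epsilon_n)$. By Parseval's identity and the Cauchy–Schwarz inequality,
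$$\sum_{k\ne0}\frac{|u_k|}{|k|}\le\{2S(q)\}^{1/2}\Bigl(\sum_k\lambda_k|u_k|^2\Bigr)^{1/2}=O(\epsilon_n).$$
Thus $u-u_0$ has a primitive of size $O(\epsilon_n)$ on $[0,b]$. Interpolation gives $\|u-u_0\|_{C^1}=O(n^{-91/225})=O(\delta)$.

Both choices of $u$ vanish somewhere, so $u_0=O(\delta)$. Differentiating (A.4) for $z=1$ and $z=K$ then controls $\tilde L'-L'$. Altogether,
$$\|a\|_{C^1}+\|H-\mathrm{id}\|_{C^1}+|\tilde q-q|+|\tilde b-b|+\|\tilde L'-L'\|_\infty+\eta=O(\delta).\tag{A.6}$$

*Step 3: expansion of $\mu$.* On $[0,1]$ put $m^\circ(x)=\sum_{j\ge0}m(x+j)$. Its Fourier coefficients are the $c_k$. Let $m^\circ_N=\sum_{|k|\le N}c_ke_k$. Changes of variable give
$$\int_0^{b-1}\sum_{j\ge1}m(x+j)\,\Delta_Ka(x)\,dx=\int_0^bma-\int_0^1m^\circ a$$
and
$$\int_0^1\xi_l\Delta_la-\int_0^{q_l}\xi_l(x-q_l)\Delta_Ka(x)\,dx=\int_0^1\{\xi_l(x-q_l)-\xi_l(x)\}a(x)\,dx.$$
The definition of $\xi_l$ gives $\sum_l\{\xi_l(x-q_l)-\xi_l(x)\}=m^\circ_N(x)$. Therefore
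$$\int_0^bma=\sum_l\int_0^{b-1}w_l\Delta_la+\int_0^1(m^\circ-m^\circ_N)a.\tag{A.7}$$

By (A.6) and integration by parts, the Fourier coefficients of $a|_{[0,1]}$ are $O(\delta/|k|)$. The last term of (A.7) is thus $O(\delta/N)$. By (4.1), $w_l$ and $\zeta_z$ are bounded in $L^2$ uniformly in $N$. So (A.5) turns the first term into $\sum_z\int\zeta_zs_z+O(\delta^2)$.

Finally, $\tilde\mu-\mu=\int m(e^a-1)$ and $\int\zeta_z(e^{s_z}-1)=\int\phi_{z,N}(\tilde g_z-g_z)$. Hence
$$\tilde\mu-\mu=\sum_z\int\phi_{z,N}(\tilde g_z-g_z)+O(\delta^2+\delta/N).\tag{A.8}$$
The remainder is $o(n^{-1/2})$.

*Step 4: stability of the weights.* By (A.6), $\tilde m-m$ and $\tilde B-B$ are $O(\delta)$ on their common domains. Also $\tilde c_k-c_k=O(\delta)$ uniformly in $k$.

Put $\mathbf r_k=(e_k(q_l)-1)_l\in\mathbb C^K$. Then $|\mathbf r_k|^2=\lambda_k\ge1/\{k^2S(q)\}$. Since $\delta N^2\to0$, for $0<|k|\le N$ we have
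$$|\tilde{\mathbf r}_k-\mathbf r_k|\le C|k|\delta\le|\mathbf r_k|/2.$$
Now use $|c_k|\le C/|k|$ and the identity
$$\left|\frac{\mathbf r}{|\mathbf r|^2}-\frac{\tilde{\mathbf r}}{|\tilde{\mathbf r}|^2}\right|=\frac{|\mathbf r-\tilde{\mathbf r}|}{|\mathbf r||\tilde{\mathbf r}|}.$$
They show that the $k$th coefficient of $\tilde\xi_l-\xi_l$ is $O(\delta/\lambda_k)$. We have $\sum_{1\le k\le N}\lambda_k^{-1}\le N^2S(q)$. Together with (4.1) and the Cauchy–Schwarz inequality, this gives
$$\|\tilde\xi_l-\xi_l\|_\infty=O(\delta N^2),\qquad\|\xi_l\|_\infty=O(N^{1/2}),\qquad\|\xi_l'\|_\infty=O(N^{3/2}).$$

The function $\phi_{z,N}$ is a sum of boundedly many terms. Each is the indicator of an interval times a function of size $O(N^{1/2})$ with Lipschitz constant $O(N^{3/2})$. On passing to $\tilde\theta$, the endpoints move by $O(\delta)$, and the function changes by $O(\delta N^2)$ on the common interval. So
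$$\|\tilde\phi_{z,N}-\phi_{z,N}\|_2=O\{\delta N^2+(\delta N)^{1/2}\}=o(n^{-1/10}).\tag{A.9}$$

*Step 5: conclusion.* By the DKW inequality, Steps 1–4 apply to $\hat\theta$ with probability arbitrarily close to one when $C_0$ is large. Let $P_z$ denote the true expectation given $Z=z$. By (A.8), expression (4.2) minus $\mu$ equals
$$\sum_z(\mathbb P_{n,z}-P_z)\{(1-A)\hat\phi_z(Y)\}+\sum_z\int(\phi_{z,N}-\hat\phi_z)(\hat g_z-g_z)+o_p(n^{-1/2}).$$
The second sum is $o_p(n^{-1/2})$ by (A.3) and (A.9).

By (4.1) and (A.9), $\|\hat\phi_z-\phi_{z,\infty}\|_2=o_p(1)$. Condition on the first half of the sample and on the instruments. Chebyshev's inequality then allows us to replace $\hat\phi_z$ by $\phi_{z,\infty}$ in the first sum, at a cost of $o_p(n^{-1/2})$. Averaging over the halves and using (2.1) gives the stated influence function.

Along a submodel in $\Theta_R$ that is differentiable in quadratic mean, an $n^{-1/2}$ perturbation has $\|\tilde g_z-g_z\|_2=O(n^{-1/2})$. Hence (A.8) holds with $\phi_{z,\infty}$ in place of $\phi_{z,N}$ and remainder $o(n^{-1/2})$. With (2.1), this shows that $\varphi$ is a gradient of $\psi$. Regularity follows from Le Cam's third lemma. ∎

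### Proof of Proposition 3

If some $\lambda_k$ with $k\ge1$ vanishes, all $q_z$ are rational. The proof of Proposition 1 then gives a submodel along which the observed law is constant and $\psi$ varies linearly. Rescaling its parameter proves the first claim.

Otherwise put $\Sigma_N=\sum_{0<|k|\le N}|c_k|^2/\lambda_k$. In Lemma 1(a), each $k'$ arises from at most two values of $k$, and $|c_{k'}|^2/\lambda_{k'}\ge c/(k^2\lambda_k)$. So $\Sigma_N\to\infty$. For $\beta>0$, apply Lemma 1(b) with
$$\omega_k=t\beta\,\Sigma_N^{-1/2}c_k/\lambda_k,\qquad0<|k|\le N.$$
For fixed $\beta$ and $N$, this is a smooth submodel in $\Theta_R$ when $t$ is small. At $t=n^{-1/2}$,
$$n\chi^2\le C\beta^2,\qquad n^{1/2}|\psi(\theta_t)-\psi|\ge\beta(\Sigma_N^{1/2}-C).$$
The total variation distance between the sample laws is at most $(e^{n\chi^2}-1)^{1/2}$. Choose $\beta$ small and then $N$ large.

Now suppose that a regular estimator exists. Choose $M$ so that its limit law gives mass greater than $3/4$ to $(-M/2,M/2)$, and take $\epsilon=1/4$. The open intervals of radius $Mn^{-1/2}/2$ about $\psi$ and $\psi(\theta_t)$ are disjoint. For large $n$, each contains the estimator with probability greater than $3/4$ under its own law. This contradicts the bound on total variation. ∎

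### Proof of Corollary 1

The equivalence combines Propositions 2 and 3.

(a) If $(q_2,q_3)$ is uniform on the unit square, then so is $(kq_2,kq_3)$ modulo 1. Hence $\lambda_k'=4\sin^2(\pi kq_2)+4\sin^2(\pi kq_3)$ satisfies $\Pr(\lambda_k'<x)\le Cx$. By the Borel–Cantelli lemma, almost surely $\lambda_k'\ge k^{-2}$ for all large $k$. Also $E\min(1/\lambda_k',k^2)\le C\log(k+1)$. Therefore $\sum_k1/(k^2\lambda_k')<\infty$ almost surely. Since $\lambda_k\ge\lambda_k'$, the claim follows.

(b) Write $q_z=(r_z+r_z'\alpha)/r_0$, with integers $r_z,r_z'$ and $r_0\ge1$, and real $\alpha$. By Dirichlet's theorem, $j\alpha$ is within $1/j$ of an integer for infinitely many $j$. For $k=r_0j$ we then have $\lambda_k\le C/k^2$, so the terms of $S(q)$ do not tend to zero.

(c) Choose increasing integers $n_k\ge k^4$ with $\rho_{n_k}\le e^{-2k}$. The set of $q$ for which $\lambda_k<1/n_k$ infinitely often is a $G_\delta$ containing all rational points. Removing those points leaves a dense $G_\delta$, on which Proposition 1 gives identification.

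For such $q$ and large such $k$, apply Lemma 1(b) to the centered version of $e^{-k}\operatorname{Re}(c_{k'}e_{k'})/|c_{k'}|$. These functions tend to zero in $C^{14}$. Moreover, $n_k\chi^2\le Ce^{-2k}\to0$, while
$$|\psi(\theta_\omega)-\psi|\ge e^{-k}(c/k-C/k^2)>2\rho_{n_k}.$$
At sample size $n_k$, the two error probabilities of any estimator therefore sum to at least $1-o(1)$. ∎

## Appendix B. Proofs for examples in Section 3

The Schwarzian derivative
$$\operatorname{Sch}(v)=\frac{v'''}{v'}-\frac32\Bigl(\frac{v''}{v'}\Bigr)^2=(\log\gamma)''-\tfrac12\{(\log\gamma)'\}^2$$
satisfies $\operatorname{Sch}(v)'=-\gamma\kappa'$. It is unchanged when $v$ is replaced by $Q=1/v=F/F'$. To verify Condition 2, it therefore suffices to show that $Q'>0$ and $\operatorname{Sch}(Q)'<0$.

**Proof of Example 1.** Here $Q(u)=\int_0^\infty e^{uw-w^2/2}\,dw$, so $Q'>0$. Let $\nu_1,\nu_2,\nu_3$ be the first three cumulants of the density $p(w)\propto we^{uw-w^2/2}$ on $(0,\infty)$. Then $\operatorname{Sch}(Q)=\nu_2-\nu_1^2/2$, and its derivative is $\nu_3-\nu_1\nu_2$.

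Let $p_0$ be the gamma density with the same mean and variance, and let $\beta=\nu_1^2/\nu_2$ be its shape. The function $p-p_0$ is orthogonal to all quadratics, so it changes sign at least three times. On the other hand,
$$w\{\log(p/p_0)\}'=2-\beta+\beta'w-w^2$$
for some constant $\beta'$. So there are exactly three sign changes, at $w_1<w_2<w_3$ say, and this quadratic has two positive roots. Their product is $\beta-2$, so $\beta>2$.

Since $p<p_0$ for large $w$, we have $\int(p-p_0)\prod_i(w-w_i)\,dw<0$. Thus $\nu_3$ is less than the third cumulant of $p_0$, which is $2\nu_1\nu_2/\beta<\nu_1\nu_2$. ∎

**Proof of Example 2.** With $x=e^u$, we have $Q=\int_0^1e^{xt}\,dt$, so $Q'>0$. Let $M_j$ be the $j$th moment of the density proportional to $we^w$ on $[0,x]$, and let $r$ be the value of that density at $x$. The chain rule for the Schwarzian derivative gives
$$\operatorname{Sch}(Q)=M_2-\tfrac32M_1^2-\tfrac12.$$
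Since $dM_j/dx=r(x^j-M_j)$, its derivative in $x$ is
$$r\{x^2-M_2-3M_1(x-M_1)\}\le r(x-M_1)(x-2M_1).$$
This is negative, because an increasing density on $[0,x]$ has $x/2<M_1<x$. ∎

**Proof of Example 3.** Work on the original logistic scale. For small $\epsilon>0$,
$$\operatorname{expit}(h+q_z)=\frac{\operatorname{expit}\{\log(e^h+\epsilon)-\log(e^{-q_z}-\epsilon)\}}{1+\epsilon e^{-h}}.$$
Let $C_0=\int f/(1+\epsilon e^{-h})$, so that $C_0<1$. Take the density $f/\{C_0(1+\epsilon e^{-h})\}$, the link $C_0\operatorname{expit}$, and the index displayed on the right. They give the same $g_z$ and satisfy (M.1)–(M.3) for small $\epsilon$. The density has been multiplied by a strictly increasing function, so its mean has changed. ∎

The factor $1+\epsilon e^{-h}$ appears in the proof of Example 3 of Liu et al. (2020). There the known link forces $C_0=1$, and hence $\epsilon=0$.

## Appendix C. Auxiliary results

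### Proof of Lemma 1

(a) Integration by parts and the Riemann–Lebesgue lemma give
$$2\pi\mathrm ik\,c_k=m(0)-m(b)e_{-k}(b)+o(1).$$
This proves the upper bound. Since $m(0)<0<m(b)$, the main term has squared modulus
$$m(0)^2+m(b)^2+2|m(0)|m(b)\cos(2\pi kb).$$
At least one of $\cos(2\pi kb)$ and $\cos(4\pi kb)$ is at least $-1/2$, which gives the lower bound. Finally, $\lambda_{2k}\le4\lambda_k$.

(b) On the compact set $I$ we have $F'>0$ and $0<F<1$. So $\theta_\omega\in\mathcal M$ when $\|\omega\|_{C^1}$ is small. Moreover,
$$\frac{g_{\omega,z}}{g_z}-1=-\frac{(\Delta_z\omega)\circ h}{1+\omega(h+q_z)}.$$
The variable $h(Y_0)$ has a bounded density on a bounded interval. The untreated in arm $z$ therefore contribute at most $C\int_0^1(\Delta_z\omega)^2$ to $\chi^2$. By the Cauchy–Schwarz inequality, so do the treated. Parseval's identity gives the bound on $\chi^2$.

Next, $\mu(\theta_\omega)-\mu=\int m\omega=\sum_k\bar c_k\omega_k$. By (2.1), this also equals
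$$\{\psi(\theta_\omega)-\psi\}\Pr\nolimits_\omega(A=1)+(E_\omega-E)\{(1-A)Y+A\psi\}.$$
The last term is at most $\chi$ in absolute value. ∎

### A reflection inequality

Since $v$ is strictly decreasing, we may write $v'=G(v)$. Then $(\log\gamma)'=G'(v)$ and $\kappa=G''(v)$. We write $G[\cdot,\cdot]$ and $G[\cdot,\cdot,\cdot]$ for divided differences.

Suppose that $\kappa'>0$. Then $G''$ is strictly decreasing. By the Hermite–Genocchi formula, $G[\cdot,\cdot,\cdot]$ is strictly decreasing in each argument. Also
$$U=\gamma^{1/2}(\gamma^{-1/2})''=-\tfrac12\operatorname{Sch}(v)$$
is strictly increasing.

The arguments below never use the sign of $v$. Replacing $L(u)$ by $L(-u)$, and negating all arguments, reverses the sign of $\kappa'$. So we assume $\kappa'>0$ for the rest of this appendix.

**Lemma 3.** For $\alpha\le\beta$ in $I$, put $u^*=\alpha+\beta-u$ and
$$W(u)=\{v(\alpha)-v(u)\}\{v(u)-v(\beta)\}/\gamma(u).$$
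Let $u<u^*$ both lie in $I$.

(i) If $u>\alpha$, then $|W(u)|>|W(u^*)|$.

(ii) If $u<\alpha$, then $|W(u)|<|W(u^*)|$.

*Proof.* (i) On $(\alpha,\beta)$, the positive functions
$$y_1=\{v(\alpha)-v\}\gamma^{-1/2},\qquad y_2=\{v-v(\beta)\}\gamma^{-1/2}$$
both solve $y''=Uy$. With $D=v(\alpha)-v(\beta)$, they satisfy $y_1y_2=W$ and $y_1'/y_1-y_2'/y_2=D/W$. So $\Omega=W^{1/2}$ satisfies
$$\Omega''/\Omega=U-D^2/(4W^2).$$

Put $T(u)=\log\Omega(u)-\log\Omega(u^*)$. Since $W'(\alpha)=D=-W'(\beta)$, the function $T$ tends to zero at both ends of $(\alpha,(\alpha+\beta)/2)$. If it is not positive throughout, it has an interior minimum with $T\le0$. At that point $T'=0$, and hence
$$T''=U(u)-U(u^*)-\tfrac14D^2\{W(u)^{-2}-W(u^*)^{-2}\}<0.$$
This is impossible at a minimum.

(ii) For $r>0$, let $J_r(x)=\{v(x)-v(x+r)\}/\{\gamma(x)\gamma(x+r)\}^{1/2}$. Since $G'$ is strictly concave,
$$(\log J_r)'(x)=G[v(x),v(x+r)]-\tfrac12\bigl[G'\{v(x)\}+G'\{v(x+r)\}\bigr]>0.$$
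Therefore
$$\left|\frac{W(u^*)}{W(u)}\right|=\frac{J_{\alpha-u}(\beta)\,J_{\beta-u}(\alpha)}{J_{\alpha-u}(u)\,J_{\beta-u}(u)}>1.\qquad∎$$

### Proof of Lemma 2(a)

Reverse the labels if necessary, so that $(t_i)$ increases. Let $\sigma=1$ if $(q_i)$ increases and $\sigma=-1$ otherwise. Write $P_i=(t_i,q_i)$ and $d_i=t_i-q_i$. Suppose that $(d_i)$ is not constant.

*Step 1: ordering.* If $\sigma=-1$, then $d_1<\dots<d_4$. Suppose that $\sigma=1$. Summing (3.1) over the pairs $(1,2),(2,3),(3,1)$ gives
$$\int_{-(t_2-t_1)}^0\int_0^{q_3-q_2}\gamma(t_2+q_2+r+s)\,ds\,dr=\int_{-(q_2-q_1)}^0\int_0^{t_3-t_2}\gamma(t_2+q_2+r+s)\,ds\,dr.$$
Since $\gamma>0$, neither rectangle can properly contain the other. So $d_2-d_1$ and $d_3-d_2$ have the same sign, or both vanish. The same holds for any increasing triple of points over which the left side of (3.1) has cyclic sum zero.

Hypothesis (3.1) is preserved by exchanging $(t_i)$ and $(q_i)$ and negating the $a_i$. We may thus assume $d_1<\dots<d_4$ in both cases.

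For $i<j$, define the strictly monotone functions
$$\tau(t)=L(t+q_i)-L(t+q_j),\qquad\bar\tau(s)=L(t_i+s)-L(t_j+s)+a_j-a_i.$$
By (3.1), $\tau(t_l)=\bar\tau(q_l)$ for every $l$. So the equation $\tau(t)=\bar\tau(s)$ defines a smooth monotone path through $P_1,\dots,P_4$, which we call the $ij$-path. The quantity $\sigma\tau$ increases along it.

We have $t-s>d_3$ on the 13-path after $P_3$, and $t-s<d_2$ on the 23-path before $P_2$. For $\sigma=-1$ this is immediate. For $\sigma=1$, apply the rectangle argument to the triples $(P_1,P_3,(t,s))$ and $((t,s),P_2,P_3)$.

Write $v_l=v(t+q_l)$, $\bar v_l=v(t_l+s)$ and $V_{ij}=v(t_i+q_j)$.

*Step 2: the 13-path from $P_3$ to $P_4$.* Let $\vartheta=\log\{(v_2-v_3)/(v_1-v_2)\}$, and define $\bar\vartheta$ in the same way from the $\bar v_l$. Since $d\tau/dt=v_1-v_3$,
$$\frac{d\vartheta}{d\tau}=-G[v_1,v_2,v_3],\qquad\text{and likewise}\qquad\frac{d\bar\vartheta}{d\tau}=-G[\bar v_1,\bar v_2,\bar v_3].$$
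By Step 1, $v_l<\bar v_l$ for $l\le3$. So $\sigma(\vartheta-\bar\vartheta)$ strictly decreases along this part of the path.

By (3.1), the functions $L(t+q_2)-L(t+q_3)$ and $L(t_2+s)-L(t_3+s)$ have equal increments from $P_3$ to $P_4$. Their derivatives in $\tau$ are $\operatorname{expit}\vartheta$ and $\operatorname{expit}\bar\vartheta$. By Rolle's theorem, $\vartheta=\bar\vartheta$ at an interior point. Hence $\sigma(\vartheta-\bar\vartheta)>0$ at $P_3$, that is,
$$\sigma\log\left|\frac{V_{32}-V_{33}}{V_{23}-V_{33}}\right|>\sigma\log\left|\frac{V_{31}-V_{32}}{V_{13}-V_{23}}\right|.\tag{C.1}$$

*Step 3: the 23-path from $P_1$ to $P_2$.* Let $\rho=|dv_3/d\tau|=|G(v_3)/(v_2-v_3)|$, and define $\bar\rho$ in the same way. Then
$$\frac d{d\tau}\log\frac{\bar\rho}\rho=G[v_2,v_3,v_3]-G[\bar v_2,\bar v_3,\bar v_3]<0,$$
because now $v_l>\bar v_l$ for $l=2,3$. So $\sigma\log(\bar\rho/\rho)$ strictly decreases toward its value at $P_2$.

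The integrals of $\bar\rho$ and $\rho$ against $|d\tau|$ are $|V_{31}-V_{32}|$ and $|V_{13}-V_{23}|$ respectively. Their ratio is a weighted average of $\bar\rho/\rho$. Therefore
$$\sigma\log\left|\frac{V_{31}-V_{32}}{V_{13}-V_{23}}\right|>\sigma\log\left|\frac{\gamma(t_3+q_2)(V_{22}-V_{23})}{\gamma(t_2+q_3)(V_{22}-V_{32})}\right|.\tag{C.2}$$

*Step 4: contradiction.* In Lemma 3, take $\{\alpha,\beta\}=\{t_2+q_2,\ t_3+q_3\}$ and $u=t_2+q_3$. Then $u^*=t_3+q_2>u$. Inequalities (C.1) and (C.2) combine to give
$$\sigma\log|W(u^*)/W(u)|>0.$$
If $\sigma=1$, then $u>\alpha$, and this contradicts Lemma 3(i). If $\sigma=-1$, then $u<\alpha$, and it contradicts Lemma 3(ii). ∎

### Proof of Lemma 2(b)

Let all $D_{ij}=0$. It suffices to show that any four of the $d_i$ are equal. Label them $1,\dots,4$ in increasing order of $q_i$, and put $V_{ij}=v(x+q_i+q_j)$.

If $d_i=d_j$ for some $i\ne j$, then $a_i=a_j$. It follows that $(V_{il}-V_{jl})(d_i-d_l)=0$ for every other $l$, so all four are equal.

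Suppose instead that they are distinct. For $u\in I$, put $X_i=a_i+v(u)d_i$, so that $X_i-X_j=\{v(u)-V_{ij}\}(d_i-d_j)$. Substitute in the identity
$$(X_1-X_2)(X_3-X_4)-(X_1-X_3)(X_2-X_4)+(X_1-X_4)(X_2-X_3)=0$$
and divide by $\gamma(u)$. We obtain $\beta_1W_1+\beta_2W_2+\beta_3W_3\equiv0$ with nonzero constants $\beta_l$. Here $W_1,W_2,W_3$ are the functions of Lemma 3 for the endpoint pairs
$$x+\{q_1+q_2,\ q_3+q_4\},\qquad x+\{q_1+q_3,\ q_2+q_4\},\qquad x+\{q_1+q_4,\ q_2+q_3\}.$$

These three intervals have a common midpoint and are strictly nested, with the first outermost. At the endpoints $u<u^*$ of the second, $W_2$ vanishes. Hence
$$|W_1(u)/W_3(u)|=|W_1(u^*)/W_3(u^*)|.$$
But Lemma 3 gives $|W_1(u)|>|W_1(u^*)|$ and $|W_3(u)|<|W_3(u^*)|$, a contradiction. ∎
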